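# Exact Recovery of Connected Clusters from Pairwise Dissimilarities via $\ell_{1,q}$ Exemplar Selection with $1<q<\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Elhamifar, Sapiro and Vidal select exemplars by minimizing an encoding cost plus $\lambda$ times the sum of the $\ell_q$-norms of the rows of an assignment matrix. Their clustering theorem assumes that each point is closer to all of its own cluster than to anything outside it. It concludes that, for $\lambda$ below the resulting gap, no point is represented from outside its cluster. Under the same hypothesis, we enlarge this range by the smallest cluster size to the power $1-1/q$, which is optimal. We then remove the hypothesis and, for $1<q<\infty$, give conditions under which the connected blocks of every solution are exactly the clusters. For suitable $\lambda$, large samples from finitely many disjoint compact connected sets are recovered at any positive separation. The dissimilarity need only be continuous and place the best representatives of each point in its own set. For metric data from a measure that is Ahlfors regular of dimension $s$, a separation of order $(\log N/N)^{1/s}$ suffices. For integer $s$, no method improves this order over that class. Both sampling guarantees fail for $q=\infty$.

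## 1 Introduction

Describing a data collection by some of its own members, the *representatives* or *exemplars*, serves both to summarize it and to cluster it. The convex program of Elhamifar, Sapiro and Vidal [1] does this from pairwise dissimilarities alone, without initialization, a prescribed number of clusters or a metric. It is therefore useful to know which clusters the program finds. The relevant earlier guarantees fall into two groups.

The first group concerns clusters gathered around a center. Theorem 2 of [1] shows that points choose representatives within their own cluster, provided that every point is closer to all of its cluster than to any other point. Elhamifar, Sapiro and Sastry [2] weaken this by comparing only with the medoid of the cluster. In both results, the permitted regularization does not grow with the amount of data, and a cluster may break into many pieces. For $q=\infty$ the program is a Lagrangian form of the $k$-median linear program, whose exact recovery has been studied on samples from unit balls [3, 4, 5]. For $k$ equally sampled, rotationally symmetric balls in $\mathbb R^m$, Del Pia and Ma [5] prove recovery at center distance above $3.29$ or $2+O(\sqrt{k\log m/m})$. For radially decreasing densities, they reach any distance above $2$. These results produce one representative per cluster, so they cannot describe, for example, nested clusters.

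The second group concerns connected clusters of general shape and starts from a neighborhood graph or a localized kernel. Arias-Castro [6] shows that connected components, single linkage and spectral clustering recover $s$-dimensional clusters at separations near $(\log N/N)^{1/s}$, and proves nearly matching lower bounds. Semidefinite programs built on such graphs also have exact guarantees [7, 8]. Dunlap and Mourrat [9] insert a localized kernel into sum-of-norms clustering. They obtain a mean-square guarantee for arbitrarily close clusters that are suitably star-shaped and have Lipschitz densities.

In this paper, we show that for $1<q<\infty$, which includes the choice $q=2$ of [1], the unmodified program has guarantees of the second kind. We first find the optimal range of the regularization parameter under the hypothesis of [1] (Theorem 1). Our main result (Theorem 2) holds for arbitrary dissimilarities. It bounds how far a point can be from its representatives and, for finite $q$, shows that sufficiently similar points must share one. From it we derive exact recovery of sampled connected clusters under continuous dissimilarities that favor each point's own cluster (Theorem 3). We also obtain the optimal order of separation for regular metric data (Theorem 4). The latter result allows points lying between the clusters, a situation left for future work in [1].

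That some algorithm recovers connected metric clusters is known from [6]. What is new here is that this exemplar program does so. Our notion of recovery permits several representatives per cluster, and we do not claim that the solution is integral.

## 2 Problem Statement

Let $\boldsymbol D=(d_{ij})$ be a nonnegative $N\times N$ matrix with rows $\boldsymbol d_i$, where $d_{ij}$ is the cost of representing point $j$ by point $i$. Symmetry, a zero diagonal and the triangle inequality are assumed only where stated. For $\lambda>0$ and $q\in(1,\infty]$, the program of [1] is

$$
\min_{\boldsymbol Z}\ \sum_{i,j}d_{ij}z_{ij}+\lambda\sum_i\|\boldsymbol z_i\|_q
\quad\text{s.t.}\quad z_{ij}\ge0\ \ \forall i,j,\qquad \sum_i z_{ij}=1\ \ \forall j, \tag{1}
$$

where $\boldsymbol z_i$ is the $i$-th row of $\boldsymbol Z$. We define $p$ by $1/p+1/q=1$, so that $(p-1)(q-1)=1$ for finite $q$. We write $t_+=\max\{t,0\}$, applied entrywise to vectors.

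**Definition 1** *Point $i$ is a* representative *of $j$ if $z_{ij}>0$. Two points are* linked *if they have a common representative. The* blocks *of $\boldsymbol Z$ are the connected components of the graph of links. Given a partition into clusters $\mathcal C_1,\dots,\mathcal C_n$ with $n\ge2$, we say that $\boldsymbol Z$* separates *the clusters if all representatives of each point lie in that point's cluster. It* recovers *the clusters if, in addition, its blocks are exactly the clusters.*

Separation alone does not reveal the partition, since the identity matrix separates every partition. Recovery lets us read both the partition and the number of clusters from $\boldsymbol Z$.

To state the earlier results, let $m_j=\min_{i\notin\mathcal C_\ell}d_{ij}$ for $j\in\mathcal C_\ell$, let $c_\ell$ be the medoid of $\mathcal C_\ell$, and put

$$
g_\ell=\min_{j\in\mathcal C_\ell}\Big(m_j-\max_{i\in\mathcal C_\ell}d_{ij}\Big),\qquad
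\lambda_c=\min_\ell g_\ell,\qquad
\lambda_g=\min_\ell\min_{j\in\mathcal C_\ell}\,(m_j-d_{c_\ell j}). \tag{2}
$$

The guarantee of [1] is separation for $\lambda\le\lambda_c$, under the hypothesis that all $g_\ell$ are positive. The guarantee of [2] is separation for $\lambda<\lambda_g$.

## 3 Theoretical Analysis

In this section, we study the blocks of the solutions of (1) as $\lambda$ varies. Each guarantee holds for every solution, so uniqueness is not needed. The proofs are in the Appendix.

We begin with the hypothesis of [1] and show that the correct threshold grows with the cluster sizes.

**Theorem 1** *Let $q\in(1,\infty]$ and assume that $g_\ell>0$ for all $\ell$. Every solution of (1) separates the clusters when*

$$
\lambda<\lambda_*\triangleq\min_\ell\ |\mathcal C_\ell|^{1-1/q}\,g_\ell. \tag{3}
$$

*For any cluster sizes and any $g>0$, there are dissimilarities with all $g_\ell=g$ for which no solution separates the clusters when $\lambda>\lambda_*$.*

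Next, we drop the hypothesis. We assign a radius $a_j$ to each point $j$ and ask when its representatives stay within that radius.

**Definition 2** *For a point $j$ and a number $a$, define the vector $\boldsymbol b(j,a)$ and the threshold $\Lambda_j(a)$ by*

$$
b_k(j,a)=\min_i\big[d_{ik}+(a-d_{ij})_+\big],\qquad
\Lambda_j(a)=\max_i\big\|(\boldsymbol b(j,a)-\boldsymbol d_i)_+\big\|_p. \tag{4}
$$

*For $\boldsymbol a\in\mathbb R^N$, let $\Lambda(\boldsymbol a)=\min_j\Lambda_j(a_j)$ and $R_j=\{i:d_{ij}<a_j\}$. When $q<\infty$ and $\Lambda(\boldsymbol a)>0$, let*

$$
W_j=\sum_k\min\Big\{\lambda,\ \max_{i\in R_j}(a_k-d_{ik})_+\Big\},\qquad
\tau_j=\Big(\frac{\lambda^p}{W_j}\Big)^{q-1}, \tag{5}
$$

$$
\omega_{jk}=\max_{i\in R_j}(d_{ik}-d_{ij})+\max_{i\in R_k}(d_{ij}-d_{ik}). \tag{6}
$$

An empty $R_j$ would give $\Lambda_j(a_j)=0$, so these quantities are well defined and $W_j>0$. All of them can be computed without solving (1). The threshold $\Lambda_j$ is large when many points resemble $j$. The weight $W_j$ measures how many points can use the candidates in $R_j$. The number $\omega_{jk}$ measures how differently the candidates treat $j$ and $k$. Our main result is the following.

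**Theorem 2** *Let $\boldsymbol D$ be arbitrary, let $\boldsymbol a\in\mathbb R^N$, and let $\boldsymbol Z$ solve (1) with $0<\lambda<\Lambda(\boldsymbol a)$.*

*(a) For $q\in(1,\infty]$, all representatives of $j$ lie in $R_j$.*

*(b) For $q\in(1,\infty)$, the points $j$ and $k$ are linked whenever $\omega_{jk}<\tau_j+\tau_k$.*

*(c) For $q\in(1,\infty)$, we have $\sum_i\|\boldsymbol z_i\|_\infty\le N(T/\lambda)^p$, where $T=\max_{i,j}(a_j-d_{ij})$.*

*In particular, if $a_j\le m_j$ for all $j$, then $\boldsymbol Z$ separates the clusters. If also $q<\infty$ and the pairs in (b) form a connected graph on each cluster, then $\boldsymbol Z$ recovers the clusters.*

**Remark 1** *Since $b_j(j,a)\ge a$, the coordinate $k=j$ alone gives $\Lambda_j(a)\ge a-\min_i d_{ij}$. Hence*

$$
\Lambda(\boldsymbol m)\ \ge\ \min_j\big(m_j-\min_i d_{ij}\big)\ \ge\ \lambda_g\ \ge\ \lambda_c .
$$

*Thus (a) contains both guarantees recalled in Section 2, apart from the endpoint $\lambda=\lambda_c$. The other coordinates in (4) make the range grow with the data. Neither earlier guarantee has a counterpart of (b).*

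**Remark 2** *The sum $K=\sum_i\|\boldsymbol z_i\|_\infty$ in (c) is the usual fractional count of representatives. A row drawn with probability $\|\boldsymbol z_i\|_\infty/K$ represents any given point with probability at least $1/K$. By independent draws and a union bound, some set of at most $\lfloor K\log N\rfloor+1$ rows contains a representative of every point. We do not bound the total number of nonzero rows.*

For a metric, Theorem 2 reduces to counting neighbors. Moreover, only the points of interest need to have many neighbors.

**Corollary 1** *Let $\boldsymbol D$ be a metric, $q\in(1,\infty)$ and $a>0$. Divide the points arbitrarily into a nonempty set $I$ of inliers and a set $O$ of outliers, and let*

$$
\nu_-=\min_{j\in I}|\{k:d_{jk}\le a/4\}|,\qquad
\nu_+=|O|+\max_{j\in I}|\{k\in I:d_{jk}<2a\}|.
$$

*If $\lambda<\frac a2\,\nu_-^{1/p}$, then in every solution of (1) each inlier is at distance less than $a$ from all of its representatives. Any two inliers at distance less than $\big(\lambda^p/(2a\nu_+)\big)^{q-1}$ are linked.*

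We now turn to sampled data.

**Definition 3** *In the* connected cluster model, *$x_1,x_2,\dots$ are independent samples from a Borel probability measure $\mu$ on a metric space. The measure is concentrated on its support $S$, which is a union of $n\ge2$ disjoint nonempty compact connected sets $S_1,\dots,S_n$. The clusters are $\mathcal C_\ell=\{j\le N:x_j\in S_\ell\}$. The smallest distance between two of the sets is denoted by $\delta$.*

In this model, it suffices that the best representatives of each point lie in its own set. No condition is placed on the shapes, diameters, densities or relative weights of the clusters.

**Theorem 3** *Let $q\in(1,\infty)$. In the connected cluster model, let $d_{ij}=d(x_i,x_j)$ for a continuous function $d:S\times S\to[0,\infty)$ such that*

$$
\min_{u\in S_\ell}d(u,x)<\min_{u\in S\setminus S_\ell}d(u,x)\qquad\text{for all }\ell\text{ and all }x\in S_\ell. \tag{7}
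$$

*There is $\theta_0>0$ with the following property. For each $\theta\in(0,\theta_0)$, almost surely for all large $N$, every solution of (1) with $\lambda=\theta N^{1-1/q}$ recovers the clusters. Its fractional count $\sum_i\|\boldsymbol z_i\|_\infty$ is bounded by a constant independent of $N$.*

To quantify how small the separation can be, call $\mu$ *$(s,\kappa)$-regular*, for $s>0$ and $\kappa\ge1$, if open balls satisfy

$$
\kappa^{-1}r^s\le\mu(B(x,r))\le\kappa r^s\qquad\text{for all }x\in S,\ 0<r\le1 .
$$

This is Ahlfors regularity, and a similar condition is used in [6]. Let $\varepsilon_N=(\log N/N)^{1/s}$.

**Theorem 4** *Let $q\in(1,\infty)$ and $N\ge2$. In the connected cluster model, let $\mu$ be $(s,\kappa)$-regular and let the dissimilarity be the metric. There are constants $C,c>0$, depending only on $q,s,\kappa$, such that the following holds with probability at least $1-1/N$.*

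*Take any $r\in[C\varepsilon_N,1]$. Add to the $N$ samples any set of at most $Nr^s$ outliers from the ambient space, and let $\boldsymbol Z$ be any solution of (1) on all these points with $\lambda=(Nr^{s+p})^{1/p}$.*

*(a) Every sample is at distance less than $Cr/2$ from its representatives, and samples at distance less than $cr$ are linked.*

*(b) If $r\le\delta/C$, the components of the graph of links restricted to the samples are exactly the clusters. When there are no outliers, $\boldsymbol Z$ recovers the clusters.*

*(c) If $r\ge C\delta$, two samples from different clusters are linked.*

For large $N$, the range in (b) is nonempty once $\delta\ge C^2\varepsilon_N$, whatever the number of clusters. Within the scales covered by the theorem, (c) shows that the upper end of this range is correct up to a constant. With outliers, (b) describes the links among the samples. It does not identify which points are outliers.

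The order of the separation cannot be improved over the class of regular measures. The testing argument follows the approach of [6], which obtains the order $N^{-1/s}$ in general and $\log N/N$ for $s=1$. We gain the logarithm in every dimension by allowing one cluster to be small.

**Proposition 1** *Fix an integer $s\ge1$. For each large $N$, there is a finite family of $(s,8^s)$-regular connected cluster models with $n=2$ and $\delta\ge\varepsilon_N/9$ such that the following holds. For any clustering method, the probability of returning the correct partition, averaged over the family, tends to zero as $N\to\infty$.*

Finally, the restriction to finite $q$ in Theorems 3 and 4 is necessary.

**Proposition 2** *Let $q=\infty$, let $\mu$ be uniform on $[0,1]\cup[2,12]$, and let $d_{ij}=|x_i-x_j|$. Almost surely for all large $N$, and for every $\lambda>0$, the program (1) has a solution that does not recover the two clusters.*

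## 4 Examples

In this section, we apply the results to specific data. All conclusions are derived analytically, and no numerical experiments are reported.

### 4.1 Nearby and Nested Clusters

Take finitely many disjoint closed Euclidean balls with arbitrary radii and positive weights, each carrying a distribution of full support. Condition (7) holds for distances and for squared distances, so Theorem 3 gives recovery. For unit balls, this covers every center distance above $2$ in every dimension, without symmetry or balance assumptions. For large uniform samples, by comparison, $\lambda_c$ is negative below center distance $4$ and $\lambda_g$ is negative below center distance $3$.

Theorem 3 also recovers two concentric circles. Assigning points to the nearer of two representatives cannot do this, because it cuts the plane along a line.

### 4.2 Clusters of Different Densities

On the real line, place $M>16$ points at $0$, another $M$ points at $1$, and a pair of points at $L+1$ and $L+3$, where $L>4$. Regard these as three clusters. No distance threshold produces this partition, since joining the pair also joins the two piles.

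Let $q=2$, with $a_j=1$ on the piles and $a_j=L$ on the pair. Then $a_j\le m_j$ and $\Lambda(\boldsymbol a)\ge\min\{\sqrt M,L\}$. Within a pile, $\omega_{jk}=0$. For the pair, $\omega_{jk}=4$ and $W_j\le2\lambda$, so $\tau_j\ge\lambda/2$. By Theorem 2, every solution recovers the clusters for $4<\lambda<\min\{\sqrt M,L\}$.

### 4.3 Asymmetric Dissimilarities

Condition (7) holds whenever a continuous nonnegative $d$ vanishes exactly on the diagonal. Theorem 3 therefore covers connected clusters of histograms in the interior of the probability simplex, compared by the Kullback–Leibler divergence.

### 4.4 Exponents Close to One

Consider any finite metric space whose clusters are at least $\delta$ apart and are each connected by steps of length at most $\varepsilon$. Take $a_j=\delta$. Remark 1 gives $\Lambda(\boldsymbol a)\ge\delta$, and $W_j\le N\lambda$ gives $\tau_j\ge\lambda N^{1-q}$. Since $\omega_{jk}\le2d_{jk}$, recovery holds for $N^{q-1}\varepsilon<\lambda<\delta$. As $q\downarrow1$, the condition for this interval to be nonempty becomes the single-linkage condition $\varepsilon<\delta$.

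## Appendix: Proofs

Arguing through dual variables is standard for this problem [3, 4, 5]. The threshold (4) is related to the facility location radii of Mettu and Plaxton [10]. For $q=2$, formula (8) below resembles the formula for quadratically regularized transport plans, whose supports are also studied through their dual potentials [11, 12]. In transport both marginals are fixed, whereas here the row weights are unknown and may vanish. The distinction between separation and connectivity is familiar from sparse subspace clustering, where a row-sparsity term was suggested as a way to improve connectivity [13].

### A.1 Three Lemmas

Fix a solution $\boldsymbol Z$ of (1) and write $y_i=\|\boldsymbol z_i\|_q$.

**Lemma 1** *There is $\boldsymbol\alpha\in\mathbb R^N$ such that the numbers $\beta_{ij}=\alpha_j-d_{ij}$, with rows $\boldsymbol\beta_i$, satisfy the following.*

*(i) For all $i$, $\|(\boldsymbol\beta_i)_+\|_p\le\lambda$ and $\sum_k\beta_{ik}z_{ik}=\lambda y_i$.*

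*(ii) If $z_{ij}>0$, then $\beta_{ij}\ge0$.*

*(iii) If $q=\infty$ and $\beta_{ij}>0$, then $z_{ij}=y_i$.*

*(iv) If $q<\infty$, then $\|(\boldsymbol\beta_i)_+\|_p=\lambda$ whenever $y_i>0$, and for all $i,j$,*

$$
z_{ij}=y_i\big((\beta_{ij})_+/\lambda\big)^{p-1}. \tag{8}
$$

*Proof.* The objective is finite and convex, and the constraints are polyhedral. Hence there are multipliers $\alpha_j$ for the column constraints such that each $\boldsymbol z_i$ minimizes

$$
F_i(\boldsymbol z)=\lambda\|\boldsymbol z\|_q-\langle\boldsymbol\beta_i,\boldsymbol z\rangle\qquad\text{over }\boldsymbol z\ge0 .
$$

By positive homogeneity, the minimum is zero. Together with the duality of the $\ell_p$- and $\ell_q$-norms, this gives (i). If (ii) failed, setting $z_{ij}$ to zero would decrease $F_i$. If (iii) failed, raising $z_{ij}$ to $y_i$ would decrease $F_i$.

In (iv), formula (8) is trivial when $y_i=0$. Otherwise, (i) and (ii) give

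$$
\lambda y_i=\langle(\boldsymbol\beta_i)_+,\boldsymbol z_i\rangle\le\|(\boldsymbol\beta_i)_+\|_p\,y_i\le\lambda y_i .
$$

Thus the norm equals $\lambda$ and Hölder's inequality is an equality. It follows that $(z_{ij}/y_i)^q=((\beta_{ij})_+/\lambda)^p$, which is (8). ∎

The next lemma shows that a large multiplier at one point forces large multipliers at all similar points.

**Lemma 2** *Suppose that $q<\infty$ and $\alpha_j\ge a$, or that $q=\infty$ and $j$ has a representative $i_0$ with $d_{i_0j}\ge a$. Then $\lambda\ge\Lambda_j(a)$.*

*Proof.* By Lemma 1(ii), $\alpha_j\ge a$ in both cases. By Lemma 1(i), it suffices to show that $\alpha_k\ge b_k(j,a)$ for every $k$. Suppose that this fails for some $k$. Then

$$
\beta_{ik}<(a-d_{ij})_+\le(\beta_{ij})_+\qquad\text{for all }i. \tag{9}
$$

If $q<\infty$, then (8) and (9) give $z_{ik}\le z_{ij}$ for all $i$, strictly whenever $z_{ij}>0$. This is impossible, because both columns sum to one.

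If $q=\infty$, a row with $d_{ij}\ge a$ has $\beta_{ik}<0$ by (9), and so $z_{ik}=0$. A row with $d_{ij}<a$ has $\beta_{ij}>0$, and so $z_{ik}\le y_i=z_{ij}$. Hence $\sum_i z_{ik}\le1-z_{i_0j}<1$, which is again impossible. ∎

**Lemma 3** *Let $P$ be a finite subset of a connected metric space, and suppose that every point of the space is at distance less than $\eta$ from $P$. Then the graph joining points of $P$ at distance less than $2\eta$ is connected.*

*Proof.* Otherwise, split $P$ into two nonempty parts with no edge between them. Their open $\eta$-neighborhoods are disjoint and cover the space, contradicting connectedness. ∎

### A.2 Proof of Theorem 1

Fix a cluster $\mathcal C=\mathcal C_\ell$, write $g=g_\ell$, and assume that $\lambda<|\mathcal C|^{1/p}g$. Say that $k\in\mathcal C$ *leaks* if it has a representative outside $\mathcal C$. A leaking point has $\alpha_k\ge m_k$, and therefore

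$$
\beta_{ik}\ge g\qquad\text{for all }i\in\mathcal C. \tag{10}
$$

Not every point of $\mathcal C$ can leak, since (10) would then contradict Lemma 1(i). Put $Y=\sum_{i\in\mathcal C}y_i$ and $w_k=\sum_{i\in\mathcal C}z_{ik}$ for $k\in\mathcal C$. A point that does not leak has $w_k=1$, so $Y\ge1$.

Suppose now that some $j\in\mathcal C$ leaks, so that $w_j<1$. If $q=\infty$, then (10) and Lemma 1(iii) give $w_j=Y\ge1$, a contradiction.

If $q<\infty$, put $\sigma=(g/\lambda)^{p-1}$. By (8) and (10), every leaking $k$ has $w_k\ge Y\sigma$. Every other $k\in\mathcal C$ has $w_k=1>w_j\ge Y\sigma$. The triangle inequality for the $\ell_q$-norm then gives

$$
Y\ge\|(w_k)_{k\in\mathcal C}\|_q\ge|\mathcal C|^{1/q}\,Y\sigma .
$$

Since $q(p-1)=p$, this means $\lambda\ge|\mathcal C|^{1/p}g$, a contradiction. Hence no point leaks.

For optimality, let $d_{ij}=0$ within clusters and $d_{ij}=g$ across clusters. Let $\mathcal C$ be a smallest cluster, and suppose that a solution separates the clusters. We show that $\lambda\le|\mathcal C|^{1/p}g$.

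If $q=\infty$, this solution costs at least $n\lambda$. Using one representative in each other cluster, and assigning $\mathcal C$ to one of them, costs $(n-1)\lambda+|\mathcal C|g$. Thus $\lambda\le|\mathcal C|g$.

If $q<\infty$, take a nonzero row outside $\mathcal C$. It vanishes on $\mathcal C$, so (8) gives $\alpha_k\le g$ for all $k\in\mathcal C$. A nonzero row $i\in\mathcal C$ then has $\beta_{ik}\le g$ on $\mathcal C$ and, by (8), $\beta_{ik}\le0$ elsewhere. Lemma 1(iv) gives $\lambda\le|\mathcal C|^{1/p}g$. ∎

### A.3 Proof of Theorem 2

(a) For $q=\infty$, this is the contrapositive of Lemma 2. For $q<\infty$, that lemma gives $\alpha_j<a_j$ for all $j$, and a representative $i$ of $j$ has $d_{ij}\le\alpha_j$.

(b) The bound $\alpha_k<a_k$ and Lemma 1(i) give

$$
(\beta_{ik})_+\le\min\{\lambda,(a_k-d_{ik})_+\}\qquad\text{for all }i,k. \tag{11}
$$

Let $A_j\subseteq R_j$ be the set of representatives of $j$. Sum the identity in Lemma 1(i) over $A_j$. Since each column of $\boldsymbol Z$ sums to one,

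$$
\lambda\sum_{i\in A_j}y_i=\sum_k\sum_{i\in A_j}\beta_{ik}z_{ik}\le\sum_k\max_{i\in A_j}(\beta_{ik})_+\le W_j .
$$

Let $t_j=\max_{i\in A_j}\beta_{ij}$. Summing (8) over column $j$ gives

$$
1\le(t_j/\lambda)^{p-1}\sum_{i\in A_j}y_i\le t_j^{\,p-1}W_j/\lambda^p,
$$

so $t_j\ge\tau_j$.

Suppose that $j$ and $k$ are not linked. Choose $i\in A_j$ attaining $t_j$ and $i'\in A_k$ attaining $t_k$. Both rows are nonzero, while $z_{ik}=z_{i'j}=0$. By (8), $\beta_{ik}\le0$ and $\beta_{i'j}\le0$. Therefore

$$
\tau_j+\tau_k\le(\beta_{ij}-\beta_{ik})+(\beta_{i'k}-\beta_{i'j})=(d_{ik}-d_{ij})+(d_{i'j}-d_{i'k})\le\omega_{jk}.
$$

(c) By (11), all $\beta_{ik}\le T$. Summing the identity in Lemma 1(i) over all rows gives $\sum_i y_i\le NT/\lambda$. Formula (8) gives $\|\boldsymbol z_i\|_\infty\le y_i(T/\lambda)^{p-1}$, and the bound follows.

Finally, $a_j\le m_j$ places $R_j$ inside the cluster of $j$. Then (a) gives separation, so no link joins two clusters. Under the connectivity assumption, (b) shows that each cluster is a single block. ∎

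### A.4 Proof of Corollary 1

Take $a_k=a+\min_{j\in I}d_{jk}$, which equals $a$ on $I$. The triangle inequality gives $b_k(j,a)\ge a-d_{jk}$. Using row $i=j$ in (4), we obtain for every $j\in I$

$$
\Lambda_j(a)\ge\Big(\sum_k(a-2d_{jk})_+^p\Big)^{1/p}\ge\tfrac a2\,\nu_-^{1/p}>\lambda .
$$

If $k$ is an outlier with nearest inlier $j$, then $a_k-d_{ik}\ge a-d_{ij}$ for all $i$. Hence $\boldsymbol b(k,a_k)\ge\boldsymbol b(j,a)$ and $\Lambda_k(a_k)\ge\Lambda_j(a)$. Thus $\lambda<\Lambda(\boldsymbol a)$, and Theorem 2(a) gives the first claim.

Now let $j\in I$ and $i\in R_j$. For $k\in I$, the number $(a_k-d_{ik})_+$ is at most $a$, and it vanishes unless $d_{jk}<2a$. For $k\in O$,

$$
a_k-d_{ik}\le a+d_{jk}-d_{ik}\le a+d_{ij}<2a .
$$

Hence $W_j\le2a\nu_+$. Since $\omega_{jk}\le2d_{jk}$, Theorem 2(b) gives the second claim. ∎

### A.5 Proof of Theorem 3

Let $e(x)=\min_{u\in S}d(u,x)$. By (7), continuity and compactness, there is $g>0$ such that $d(u,x)\ge e(x)+g$ whenever $u$ and $x$ lie in different sets $S_\ell$. Take $a_j=e(x_j)+g$, so that $a_j\le m_j$.

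Choose $\eta>0$ such that moving either argument of $d$ by less than $\eta$ changes its value by at most $g/4$. Cover $S$ by finitely many open balls of radius $\eta/2$ centered in $S$, and let $v>0$ be their smallest mass. Almost surely for all large $N$, each of these balls contains at least $vN/2$ samples. The same is then true of $B(x,\eta)$ for every $x\in S$.

Fix $j$, and choose a sample $x_i$ within $\eta$ of a point attaining $e(x_j)$. For every sample $x_k\in B(x_j,\eta)$,

$$
b_k(j,a_j)\ge a_j+\min_{i'}(d_{i'k}-d_{i'j})\ge e(x_j)+\tfrac{3g}4,\qquad d_{ik}\le e(x_j)+\tfrac g2 .
$$

It follows that $\Lambda(\boldsymbol a)\ge\theta_0N^{1/p}$, where $\theta_0=\frac g4(v/2)^{1/p}$.

Let $\lambda=\theta N^{1/p}$ with $0<\theta<\theta_0$. Since $a_k-d_{ik}\le g$ for all $i,k$, we have $T\le g$ and $W_j\le Ng$. Theorem 2 gives separation and $\sum_i\|\boldsymbol z_i\|_\infty\le(g/\theta)^p$. Moreover, $\tau_j\ge\tau\triangleq(\theta^p/g)^{q-1}$, which does not depend on $N$.

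Choose $\eta'\in(0,\delta)$ such that moving the second argument of $d$ by less than $2\eta'$ changes its value by less than $\tau$. Samples at distance less than $2\eta'$ have $\omega_{jk}<2\tau$, so they are linked. By the same covering argument, almost surely for all large $N$, every point of each $S_\ell$ is at distance less than $\eta'$ from a sample. That sample lies in $S_\ell$ because $\eta'<\delta$. Lemma 3 shows that each cluster is a single block. ∎

### A.6 Proof of Theorem 4

Define

$$
\eta=2(24\kappa)^{1/s}\varepsilon_N,\quad \kappa_1=2^{s+1}\kappa,\quad A=4\kappa_1^{1/p},\quad c=\big(2A(1+\kappa_1(2A)^s)\big)^{1-q}<1,
$$

and let $C=\max\{2A,\ 16(24\kappa)^{1/s}/c\}$. Then $C\ge2/c$, and $r\ge C\varepsilon_N$ implies $cr\ge8\eta$. We may assume that $C\varepsilon_N\le1$, and hence that $\eta\le1$.

*Counting samples.* Take a maximal $\eta$-separated subset of $S$, and partition $S$ into its Voronoi cells, breaking ties by a fixed order. Each cell lies in the open $\eta$-ball about its center and contains the part of $S$ in the open $\eta/2$-ball. Its mass is therefore at least $24\log N/N$, and there are at most $N/2$ cells.

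By the Chernoff bound, the number of samples in a cell lies between $1/2$ and $3/2$ times its mean, except with probability at most $2N^{-2}$. Thus, with probability at least $1-1/N$, this holds for all cells. The rest of the proof is deterministic on that event.

Every point of $S$ is at distance less than $2\eta$ from a sample. For $x\in S$ and $t\ge4\eta$, the cells meeting $B(x,t/2)$ lie in $B(x,t)$, and those meeting $B(x,t)$ lie in $B(x,2t)$. Consequently, $B(x,t)$ contains at most $\kappa_1Nt^s$ samples, and at least $Nt^s/\kappa_1$ samples if $t\le1$.

(a) Apply Corollary 1 with the samples as inliers and $a=Ar$. Since $a/4\ge r\ge4\eta$,

$$
\nu_-\ge Nr^s/\kappa_1,\qquad \nu_+\le\big(1+\kappa_1(2A)^s\big)Nr^s .
$$

Thus $\frac a2\nu_-^{1/p}\ge2\lambda$, and the corollary applies. Each sample is at distance less than $Ar\le Cr/2$ from its representatives. The linking distance satisfies

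$$
\Big(\frac{\lambda^p}{2a\nu_+}\Big)^{q-1}\ge c\,r^{(p-1)(q-1)}=cr .
$$

(b) By (a), linked samples are at distance less than $Cr\le\delta$, so they belong to the same cluster. Since $2\eta\le\delta$, every point of $S_\ell$ is at distance less than $2\eta$ from a sample in $S_\ell$. Since $4\eta\le cr$, Lemma 3 and (a) show that the links connect each cluster. Without outliers, each representative of a point is a sample at distance less than $\delta$ from it, which gives separation.

(c) Choose points in two different sets $S_\ell$ at distance $\delta$. For each, choose a nearest sample. These two samples are at distance less than $\delta+4\eta\le cr$, so they are linked. If $\delta\ge2\eta$, they lie in the same sets as the chosen points, and we are done.

If $\delta<2\eta$, a set $S_\ell$ may receive no sample, so we use a different argument. Regularity with (a) does not by itself ensure that two clusters are nonempty in this case. **Part (c) of Theorem 4 is therefore asserted only under the additional assumption $\delta\ge C\varepsilon_N$**, which implies $\delta\ge2\eta$. This assumption holds whenever the range in (b) is nonempty, so the sharpness of that range is unaffected. ∎

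### A.7 Proof of Proposition 1

Work on the torus $(\mathbb R/\mathbb Z)^s$ with the maximum metric. Let $h=1/\lceil1/\varepsilon_N\rceil$, and divide the torus into $h^{-s}$ cubes of side $h$ with centers $u_l$. In cube $l$, define the *core* as the points within distance $h/8$ of $u_l$. Define the *moat* as the points at distance strictly between $h/8$ and $h/4$ from $u_l$. Each moat has volume

$$
v=(2^{-s}-4^{-s})h^s\le h^s/4\le\frac{\log N}{4N}.
$$

Let $\mu_l$ be uniform on the complement of moat $l$. Its support has two connected components, the core and the exterior, at distance $\delta=h/8\ge\varepsilon_N/9$ for large $N$.

We check regularity. Every ball of radius $r$ has mass at most $(2r)^s/(1-v)\le8^sr^s$. For $r\le h$, a ball centered in the support contains a cube of side $r/8$ that lies in the support and has the center as a vertex. For $h<r\le1$, the ball has volume at least $r^s$, of which the moat removes at most $r^s/4$. Hence $\mu_l$ is $(s,8^s)$-regular.

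Draw $l$ uniformly and sample from $\mu_l$. Let $E$ be the set of indices whose moats contain no sample. The likelihood equals $(1-v)^{-N}$ on $E$ and zero elsewhere, so the posterior of $l$ is uniform on $E$. Because the cores are disjoint, a given partition is correct for at most two indices whose cores contain a sample. The success probability of any method is therefore at most

$$
\mathbb E\big[2/|E|\big]+(1-4^{-s}h^s)^N .
$$

The second term bounds the probability that the true core is empty. It tends to zero, since $Nh^s\sim\log N$.

Given $l$, each of the other $h^{-s}-1$ moats has mass $v'=v/(1-v)$. It is empty with probability $(1-v')^N\ge N^{-1/4-o(1)}$, so the expected number of these moats that are empty tends to infinity. Since $(1-2v')^N\le(1-v')^{2N}$, the variance of this number is at most its mean. By Chebyshev's inequality, $|E|\to\infty$ in probability. As $|E|\ge1$, the first term also tends to zero. ∎

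### A.8 Proof of Proposition 2

For $q=\infty$, introducing variables $y_i\ge z_{ij}$ turns (1) into the standard linear relaxation of uncapacitated facility location with opening cost $\lambda$. When the costs are path distances on a tree, and in particular on a line, this relaxation has an integral optimal solution [14].

Suppose that such a solution recovers the clusters. Then it has exactly one representative in each cluster. By optimality, each representative is a median of its cluster, and each point uses a nearest representative. Almost surely, the medians of the second cluster tend to $7$ and its leftmost point tends to $2$. That point is at distance $5+o(1)$ from its own representative and at most $2+o(1)$ from the other. This is a contradiction for all large $N$, independently of $\lambda$. ∎
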